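# Learning the Latent Distribution Makes Sinkhorn GANs Minimax Optimal

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Sinkhorn GAN fits a pushforward measure to data with a discriminator that can be computed to any precision. Luise, Pontil and Ciliberto proposed to learn its latent distribution together with the generator, and argued from an upper bound that this saves samples. We prove that it does, and determine by how much. Let the target be the image of a $C^{s-1}$ density in dimension $k\ge3$ under an unknown $C^s$ embedding. The jointly trained Sinkhorn GAN attains the minimax Wasserstein rate $n^{-s/(2s+k-2)}$. The bound has no logarithmic factor, allows the density to vanish, and does not depend on the ambient dimension. Conversely, suppose the latent distribution is fixed to be Gaussian or uniform. Then for every choice of the regularization and of the generator's norm bounds, the error on one of two fixed $C^\infty$ targets is at least $n^{-1/k}$, up to logarithms. Learning the latent distribution thus reduces the sample size for accuracy $\delta$ from at least $\delta^{-k+o(1)}$ to $O(\delta^{-2-(k-2)/s})$.

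## 1 Introduction

A Generative Adversarial Network (GAN) [12] describes a target distribution $\rho$ as the pushforward $T_\#\eta$ of a latent distribution by a generator. The Sinkhorn divergence is an attractive training loss for such models [10], because its discriminator solves a concave problem for which an efficient algorithm exists [3]. Luise, Pontil and Ciliberto [16] observed that fixing $\eta$ in advance can force $T$ to be very irregular, and proposed to learn both. They bounded the Sinkhorn divergence between their estimator and $\rho$ by $C/\sqrt n$, where $C$ grows with the norm of the generator. Later work on empirical entropic transport reduced the regularity needed for such bounds [13, 23] and obtained $1/n$ rates at fixed regularization [4].

Two questions remain. The first is whether a Sinkhorn GAN does better than memorizing its data, since the empirical measure satisfies all of these bounds. The second is whether learning $\eta$ reduces the error, which a comparison of upper bounds cannot establish. We answer both in the Wasserstein distance $W_1$, where memorization costs $n^{-1/k}$ in latent dimension $k$.

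The benchmark is the minimax rate $n^{-s/(2s+k-2)}$. It is known for smooth densities on a cube [15, 18] and for densities bounded below on unknown manifolds [5, 24]; see also [25]. Slower rates for GANs in $W_1$ appear in [1, 14, 20]. The closest work is by Stéphanovitch, Aamari and Levrard [22], who reach the minimax rate up to logarithms with specially designed discriminator classes and constants that depend on the ambient dimension. Their tractable discriminator requires an embedded torus and a density bounded below. For general smooth generators they use a discriminator that is not computable in practice. A density bounded below on a connected manifold has no separated modes, and separated modes are the main reason to learn a latent distribution.

**Contributions.** We show that: *i)* a Sinkhorn GAN with a fixed Gaussian or uniform latent distribution, over the smoothness balls of generators considered in [16], is no better than the empirical measure in the worst case, up to logarithms, however it is tuned; *ii)* the joint estimator, with the latent density in a Sobolev ball, is minimax optimal up to a constant independent of the ambient dimension, including on targets with disconnected support. To our knowledge, this is the first proof that a Sinkhorn GAN attains the smooth minimax rate, and the first separation in rates between fixed and learned latent distributions.

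Sec. 2 fixes notation. Sec. 3 gives the lower bound for fixed latent distributions, Sec. 4 gives the rates of the joint estimator, and Sec. 5 discusses limitations. Complete proofs are in the supplementary material.

## 2 Background

All measures on $\mathbb R^d$ below are compactly supported, apart from Gaussian latents and noise. We write $\mathbb T^k=\mathbb R^k/\mathbb Z^k$, denote its distance by $|z-z'|$, and assume $k\ge3$ throughout. The letter $G$ denotes a standard Gaussian vector.

**Wasserstein distances.** Let $P_h\varphi(x)=\mathbb E\,\varphi(x+hG)$. The distance $W_1$ and its Gaussian-smoothed version [11] are
$$W_1(\mu,\nu)=\sup_{\mathrm{Lip}\,\varphi\le1}\int\varphi\,d(\mu-\nu),\qquad W^h(\mu,\nu)=\sup_{\mathrm{Lip}\,\varphi\le1}\int P_h\varphi\,d(\mu-\nu).$$

**Sinkhorn divergence.** For $\varepsilon>0$, let
$$\mathrm{OT}_\varepsilon(\mu,\nu)=\min_{\gamma\in\Pi(\mu,\nu)}\int|x-y|^2d\gamma+\varepsilon\,\mathrm{KL}(\gamma|\mu\otimes\nu),$$
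$$S_\varepsilon(\mu,\nu)=\mathrm{OT}_\varepsilon(\mu,\nu)-\tfrac12\mathrm{OT}_\varepsilon(\mu,\mu)-\tfrac12\mathrm{OT}_\varepsilon(\nu,\nu).$$
We always write $\varepsilon=2h^2$ and $g_h(x,y)=e^{-|x-y|^2/2h^2}$.

We use the following facts from [7]. The divergence $S_\varepsilon(\mu,\nu)$ is nonnegative and vanishes only if $\mu=\nu$. The dual problem, over continuous functions, is
$$\varepsilon^{-1}\mathrm{OT}_\varepsilon(\mu,\nu)=\max_{a,b}\int a\,d\mu+\int b\,d\nu+1-\iint e^{a(x)+b(y)}g_h(x,y)\,d\mu\,d\nu.\tag{1}$$
An optimal pair satisfies $e^{-a(x)}=\int e^{b(y)}g_h(x,y)\,d\nu(y)$ and the symmetric equation. If $\mu=\nu=\pi$, there is an optimal pair of the form $a=b=-\log u_\pi$. The *self-transport kernel*
$$K_\pi(x,y)=\frac{g_h(x,y)}{u_\pi(x)u_\pi(y)}$$
is therefore positive definite and satisfies $K_\pi\pi=1$. Here $K\nu(x)=\int K(x,y)\,d\nu(y)$. We also write $\|\nu\|_K^2=\int K\nu\,d\nu$.

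**Sinkhorn GANs.** Let $\rho_n$ be the empirical measure of $n$ independent samples from $\rho$. Given a class $\mathcal T$ of generators and a class $\mathcal H$ of latent distributions, a Sinkhorn GAN is any measurable choice $\hat\mu=\hat T_\#\hat\eta$, with $(\hat T,\hat\eta)\in\mathcal T\times\mathcal H$, such that
$$S_\varepsilon(\hat\mu,\rho_n)\le2\inf_{T\in\mathcal T,\ \eta\in\mathcal H}S_\varepsilon(T_\#\eta,\rho_n).\tag{2}$$
This includes the exact minimizers studied in [16]. The factor 2 avoids questions of attainment. Standard training is the case $\mathcal H=\{\eta_0\}$.

## 3 The Cost of Fixing the Latent Distribution

Let $\iota(z)=(\cos2\pi z_i,\sin2\pi z_i)_{i\le k}$ be the standard embedding of $\mathbb T^k$ in $\mathbb R^{2k}$. We consider two targets:

- $\rho^0$ is the image under $\iota$ of the uniform distribution;
- $\rho^1$ is the image of a fixed $C^\infty$ density that gives mass $1/2$ to each of two disjoint closed balls.

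Let $\eta_0$ be uniform on $\mathbb T^k$, uniform on $[0,1]^{k'}$, or standard Gaussian on $\mathbb R^{k'}$, where $k'\ge k$. Fix an integer $m\ge1$ and a bounded set $\mathcal X\subset\mathbb R^{2k}$ containing $\iota(\mathbb T^k)$. Following [16], let $C^m_{\tau,L}$ be the class of $L$-Lipschitz $C^m$ maps from the latent space to $\mathcal X$ whose partial derivatives up to order $m$ have norm at most $\tau$. We omit the normalization $T(0)=0$, which is made there for convenience.

**Theorem 1.** *There is $n_0$, depending only on the objects just fixed, with the following property. For every $n\ge n_0$ and all $\varepsilon,\tau,L>0$, there is $\rho\in\{\rho^0,\rho^1\}$ such that, with probability at least $0.99$, every solution of (2) with $\mathcal T=C^m_{\tau,L}$ and $\mathcal H=\{\eta_0\}$ satisfies*
$$W_1(\hat\mu,\rho)\ge n^{-1/k}(\log n)^{-12k-11}.$$
*When the latent space is $\mathbb T^k$, the same holds if the generators must also have an $L$-Lipschitz inverse.*

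The parameters $\varepsilon,\tau,L$ may depend on $n$ in any way. In particular, the theorem covers large $\varepsilon$, where one might expect the smoothness of the discriminator to prevent overfitting.

*Sketch of the proof.* A generator with a small Lipschitz constant leaves mass between the modes of $\rho^1$. This isoperimetric obstruction is known [19]. The new step is to show that a class large enough to avoid it must overfit $\rho^0$. We construct a generator whose training loss is extremely small, by matching many Fourier coefficients of the weighted sample $\rho_n/u_{\rho_n}$. Every solution of (2) has a comparable loss. An analytic continuation argument then shows that it reproduces the sampling noise almost down to the scale $n^{-1/k}$. Very small $\varepsilon$ needs a separate construction. See Appendix C. ∎

## 4 Learning a Smooth Latent Distribution

Leaving the latent distribution unrestricted does not help. If $\rho=T^*_\#\eta^*$ with $T^*\in\mathcal T$, and $\mathcal H$ contains all probability measures, then the model contains $\rho_n$. In that case (2) forces $\hat\mu=\rho_n$. We therefore restrict both classes. Fix an integer $s\ge2$ and constants $\tau,L\ge2$.

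**The generators.** Let $\mathcal E^s_{\tau,L}$ be the class of $C^s$ maps $T:\mathbb T^k\to\mathbb R^d$ whose partial derivatives of orders $0,\dots,s$ have Euclidean norm at most $\tau$, and which satisfy
$$L^{-1}|z-z'|\le|T(z)-T(z')|\le L|z-z'|.$$

**The latent distributions.** Let $\mathcal H_R$ be the class of probability densities $p$ on $\mathbb T^k$ with Sobolev norm $\|p\|_{W^{s-1,1}}\le R$.

**The targets.** Let $\mathcal M$ be the set of measures $T^*_\#\eta^*$, where $T^*\in\mathcal E^s_{\tau,L}$ and $\eta^*$ has a density of $C^{s-1}$ norm at most $\tau$. This density may vanish, and its support may have any number of components.

**Theorem 2.** *There are $R_0,C,c>0$, depending only on $k,s,\tau,L$, such that the following holds. Let $\rho=T^*_\#\eta^*\in\mathcal M$, let $T^*\in\mathcal T\subset\mathcal E^s_{\tau,L}$, and take*
$$\mathcal H=\mathcal H_R\ \text{ with }R\ge R_0,\qquad\varepsilon=2n^{-2/(2s+k-2)}.$$
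*Then every solution of (2) satisfies*
$$\mathbb E\,W_1(\hat\mu,\rho)\le CR\,n^{-\frac{s}{2s+k-2}}.$$
*Conversely, if $\mathcal M$ is nonempty, every estimator $\tilde\mu$ satisfies*
$$\sup_{\rho\in\mathcal M}\mathbb E\,W_1(\tilde\mu,\rho)\ge c\,n^{-\frac{s}{2s+k-2}}.$$

*Sketch of the proof.* We first show that every $(T,\eta)\in\mathcal T\times\mathcal H_R$ satisfies
$$W_1(T_\#\eta,\rho)\le C\Big(\sqrt{S_\varepsilon(T_\#\eta,\rho_n)}+W^h(\rho_n,\rho)+Rh^s\Big).\tag{3}$$
The second term has expectation $O(h^s)$, and $h^s$ is the claimed rate. It remains to find a model with training loss $O(h^{2s})$.

The usual candidate is $\rho$ itself. For a multimodal target, however, the sample misallocates mass of order $n^{-1/2}$ between the modes, and this mass must be transported across the gaps. We instead keep $T^*$ and adjust the latent density to the sample, using the following inequality.

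**Lemma 3.** *Let $\pi,\nu$ be probability measures and $K=K_\pi$. Then $\mu=(K\nu)\,\pi$ is a probability measure, and*
$$S_\varepsilon(\mu,\nu)\le\varepsilon\log\|\nu\|_K^2.$$

For $\nu=\rho_n$ and a suitable $\pi$ close to $\rho$, the right side has expectation $O(h^{2-k}/n)=O(h^{2s})$. No connectivity assumption is needed. Finally, we show that the reweighted latent density lies in $\mathcal H_{R_0}$ with overwhelming probability. See Appendices A and B. ∎

Inequality (3) also applies to the output of any optimization algorithm. It bounds the Wasserstein error in terms of the training loss that was reached.

**Euclidean latent spaces.** Compactly supported latent densities on $\mathbb R^k$ are covered as well. Suppose $T^*$ is a bi-Lipschitz $C^s$ map on a neighborhood of $\operatorname{supp}\eta^*$, and rescale this neighborhood into $\mathbb T^k$. Take smooth cutoffs $0\le\chi,\chi'\le1$ supported in it, with $\chi'=1$ on $\operatorname{supp}\eta^*$ and $\chi=1$ on $\operatorname{supp}\chi'$. Then $(\chi T^*,(1-\chi')\iota)$ is a bi-Lipschitz embedding of $\mathbb T^k$. Its first component separates points of $\{\chi'>0\}$. Its second separates all other pairs, because $|\iota(z)-t\iota(z')|\ge\frac12|\iota(z)-\iota(z')|$ for $t\ge0$. So Theorem 2 applies after appending $2k$ zeros to each data point, and projecting the estimator back cannot increase its error.

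**Sample complexity.** For each $s$, both targets of Sec. 3 belong to $\mathcal M$ when $\tau,L$ are large enough. The two theorems therefore give the following separation.

**Corollary 4.** *To reach expected $W_1$ error $\delta\to0$ on both $\rho^0$ and $\rho^1$, the fixed-latent Sinkhorn GANs of Theorem 1 need at least $\delta^{-k+o(1)}$ samples (among sample sizes $n\ge n_0$). For each $s\ge2$, the joint estimator needs $O(\delta^{-2-(k-2)/s})$ samples.*

## 5 Conclusions

For smooth targets, Sinkhorn GANs suffer from the curse of the latent dimension both when the latent distribution is fixed and when it is unrestricted. Learning it in a smoothness class gives the minimax rate. This confirms the advantage anticipated in [16].

The results have limits. Theorem 2 assumes embedded generators and noiseless data, and it does not address how to solve the nonconvex problem (2). It concerns Sobolev latent classes rather than the Gaussian mixtures implemented in [16]. In both theorems the tuning parameters depend on $n$ but not on the sample, so data-driven tuning of a fixed-latent model remains open. Finally, Theorem 1 concerns smoothness balls of generators. Some such restriction is necessary, since an arbitrary class of generators can imitate any class of latent distributions.

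# Supplementary Material

Appendix A proves the inequalities relating $S_\varepsilon$, $W^h$ and $W_1$. Appendix B proves Theorem 2, and Appendix C proves Theorem 1.

In Appendices A and B we put $\alpha=s-1$, and the constants $c,C$ depend only on $k,s,\tau,L$. For $h\le1$, the *cells* are the dyadic cubes of $\mathbb T^k$ with side in $(h/2,h]$.

## A Technical Results

### A.1 Bounds on the Sinkhorn divergence

For $K=K_\pi$, define
$$J(\mu,\nu)=\min_{\gamma\in\Pi(\mu,\nu)}\mathrm{KL}(\gamma|\mu\otimes\nu)-\int\log K\,d\gamma=\varepsilon^{-1}\mathrm{OT}_\varepsilon(\mu,\nu)+\int\log u_\pi\,d(\mu+\nu).$$
The terms in $u_\pi$ cancel in the Sinkhorn divergence. Jensen's inequality gives $J(\mu,\mu)\ge-\log\|\mu\|_K^2$. Hence
$$\varepsilon^{-1}S_\varepsilon(\mu,\nu)\le J(\mu,\nu)+\log\|\mu\|_K+\log\|\nu\|_K.\tag{A.1}$$

*Proof of Lemma 3.* Let $w=K\nu$. The measure $K(x,y)\,\pi(dx)\,\nu(dy)$ has marginals $\mu=w\pi$ and $\nu$. Its density with respect to $\mu\otimes\nu$ is $K(x,y)/w(x)$. Thus
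$$J(\mu,\nu)\le-\int\log w\,d\mu=-\mathrm{KL}(\mu|\pi)\le0.$$
Since $2w(x)w(y)\le w(x)^2+w(y)^2$ and $K\pi=1$,
$$\|\mu\|_K^2\le\int w^2d\pi=\iint K\,d\mu\,d\nu\le\|\mu\|_K\|\nu\|_K.$$
So $\|\mu\|_K\le\|\nu\|_K$, and (A.1) concludes the proof. ∎

**Lemma A.1.**

*(a) If $\mu,\nu$ are supported in a set of diameter $D$ on which $|K_\nu\mu-1|\le\delta$, then $S_\varepsilon(\mu,\nu)\le(2D^2+\varepsilon)\delta$.*

*(b) If $w=W_2(\mu,\nu)$, then $S_\varepsilon(\mu,\nu)\le w^2+4w\sqrt{\mathrm{OT}_\varepsilon(\nu,\nu)}$.*

*Proof.* (a) Take $K=K_\nu$, so that $\|\nu\|_K=1$ and $\|\mu\|_K^2\le1+\delta$. By duality, $J(\mu,\nu)=\int a\,d\mu+\int b\,d\nu$, where $e^{-a}=K(e^b\nu)$ and $e^{-b}=K(e^a\mu)$. Jensen's inequality gives $a\le-K(b\nu)$. Therefore
$$J(\mu,\nu)\le\int b\,(1-K\mu)\,d\nu\le\delta\operatorname{osc}b,$$
because $\int(1-K\mu)\,d\nu=0$. Both $\log g_h(x,\cdot)$ and $\log u_\nu$ have oscillation at most $D^2/\varepsilon$ on the set, so $\operatorname{osc}b\le2D^2/\varepsilon$. Now apply (A.1).

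(b) The function $\sqrt{\mathrm{OT}_\varepsilon}$ is 1-Lipschitz for $W_2$ in each argument. To see this, glue an optimal $W_2$ coupling to an entropic coupling. Minkowski's inequality controls the cost, and the mutual information does not increase. Writing $o^2=\mathrm{OT}_\varepsilon(\nu,\nu)$, we get
$$S_\varepsilon(\mu,\nu)\le(o+w)^2-\tfrac12o^2-\tfrac12(o-2w)_+^2\le w^2+4ow.\qquad∎$$

The next proof perturbs the self-transport potentials, which are used in [7] to show that $S_\varepsilon\ge0$.

**Lemma A.2.** *For all $\mu,\nu$, we have $W^h(\mu,\nu)^2\le2S_\varepsilon(\mu,\nu)$.*

*Proof.* Rescale so that $h=1$ and $\varepsilon=2$. Let $\varphi$ be 1-Lipschitz and $\Phi=e^{t\varphi}$. Put
$$\xi_x=e^{\langle x,G\rangle-|x|^2},\quad\zeta_x=\xi_x\,\Phi(G-x),\quad A=\sqrt{P_1(\Phi^2)},\quad B=P_1\Phi.$$
A Gaussian change of variables gives $\mathbb E[\xi_x\xi_yF(G)]=g_1(x,y)\,\mathbb EF(G+x+y)$. Consequently,
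$$\mathbb E\zeta_x\xi_y=g_1(x,y)B(y),\qquad\mathbb E\zeta_x\zeta_y=g_1(x,y)\,\mathbb E[\Phi(G+y)\Phi(G+x)]\le g_1(x,y)A(x)A(y).$$
The random variables $\int\frac{\zeta_x}{A(x)u_\mu(x)}\,d\mu(x)$ and $\int\frac{\xi_y}{u_\nu(y)}\,d\nu(y)$ thus have second moments at most 1. By Cauchy–Schwarz, the double integral in (1) is at most 1 for $a=-\log(Au_\mu)$ and $b=\log(B/u_\nu)$.

Since $\frac12\mathrm{OT}_\varepsilon(\mu,\mu)=-\varepsilon\int\log u_\mu\,d\mu$, and likewise for $\nu$, it follows that
$$\tfrac12S_\varepsilon(\mu,\nu)\ge\int\log B\,d\nu-\int\log A\,d\mu\ge t\int P_1\varphi\,d(\nu-\mu)-t^2.$$
The last step uses Jensen's inequality for $B$, and the Gaussian concentration bound $\log A\le tP_1\varphi+t^2$. Optimize over $t$ and $\varphi$. ∎

### A.2 Bounds on the smoothed distance

**Lemma A.3.** *If $\rho=T_\#\eta$, where $T:\mathbb T^k\to\mathbb R^d$ is $L$-Lipschitz, then $\mathbb E\,W^h(\rho_n,\rho)\le Ch^{1-k/2}n^{-1/2}$ for $h\le1$.*

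*Proof.* Write $\rho_n=T_\#\eta_n$. Let $x_B$ be the image of the center of a cell $B$. For $z\in B$, we have $T(z)=x_B+hv$ with $|v|\le C$. For 1-Lipschitz $\varphi$,
$$P_h\varphi(T(z))-P_h\varphi(x_B)=\mathbb E\Big[\big(\varphi(x_B+hG)-P_h\varphi(x_B)\big)\,e^{\langle v,G\rangle-|v|^2/2}\Big].$$
The first factor does not depend on $z$, and has $L^2$ norm at most $h$ by the Gaussian Poincaré inequality. The second factor does not depend on $\varphi$, and has $L^2$ norm at most $C$. Integrate over $B$ against $\eta_n-\eta$. The expected supremum over $\varphi$ is then at most $Ch\sqrt{\eta(B)/n}$. These bounds sum to at most $Ch^{1-k/2}n^{-1/2}$.

The remaining term is $\sum_BP_h\varphi(x_B)(\eta_n-\eta)(B)$. Since $P_h\varphi$ is 1-Lipschitz, telescoping along dyadic ancestors bounds its expected supremum by
$$C\sum_{j\ge0:\ 2^{-j}\ge h/2}2^{-j}\sqrt{2^{jk}/n}\le Ch^{1-k/2}n^{-1/2}.\qquad∎$$

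The next result removes the smoothing. It plays the role of the interpolation inequalities of [21, 22], and like them it treats differences of density and of position separately. Those inequalities require densities bounded below, so that the two manifolds are close. Here the manifolds may cross or be far apart.

**Proposition A.4.** *Let $T,T'\in\mathcal E^s_{\tau,L}$ and $p,q\in\mathcal H_R$, and put $\mu=T_\#p$ and $\nu=T'_\#q$. For $0<h\le1$,*
$$W_1(\mu,\nu)\le C\big(W^h(\mu,\nu)+Rh^s\big).$$

*Proof.* Let $M,M'$ be the images of $T,T'$, and let $\Sigma=M\cup M'$. Put $r=Ah$, where $A\ge1$ is a constant chosen in Step 4. The constants before that choice do not depend on $A$. We may assume that $r$ is below a small constant, since $W_1(\mu,\nu)\le2\tau$ and $R\ge1$.

*Step 1: reduction to a small test function.* For $x\in\Sigma$, the set of directions $\{(y-x)/|y-x|:y\in\Sigma,\ y\ne x\}$ has $\delta$-covering number at most $C\delta^{-2k}$. Indeed, let $T(z_0)$ be a point of $M$ nearest to $x$. Then $|T(z)-x|\ge|z-z_0|/2L$. For $|z-z_0|\le\delta$, Taylor's formula places the direction of $T(z)-x$ within $C\delta$ of the span of $T(z_0)-x$ and the range of $DT(z_0)$. For $|z-z_0|\ge\delta$, this direction is a $C/\delta$-Lipschitz function of $z$. The same argument applies to $M'$. Dudley's entropy bound now gives
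$$\mathbb E\sup_{y\in\Sigma\setminus\{x\}}\frac{|\langle G,y-x\rangle|}{|y-x|}\le C.\tag{A.2}$$

Let $\phi$ be an optimal 1-Lipschitz function for $W_1(\mu,\nu)$. Define
$$\varphi(v)=\inf_{y\in\Sigma}\sup_{x\in\Sigma}\ell_{x,y}(v),\qquad\ell_{x,y}(v)=\phi(y)+\frac{\phi(x)-\phi(y)}{|x-y|^2}\langle v-y,x-y\rangle,$$
with $\ell_{x,x}=\phi(x)$. Each $\ell_{x,y}$ is 1-Lipschitz and agrees with $\phi$ at $x$ and $y$. So $\varphi$ is 1-Lipschitz, and $\inf_y\ell_{x,y}\le\varphi\le\sup_y\ell_{y,x}$ for every $x\in\Sigma$. Evaluating at $x+hG$ and using (A.2) gives $|P_h\varphi-\phi|\le Ch$ on $\Sigma$.

Thus $f=\phi-P_h\varphi$ is 2-Lipschitz, satisfies $|f|\le Cr$ on $\Sigma$, and
$$W_1(\mu,\nu)\le W^h(\mu,\nu)+\int f\,d(\mu-\nu).\tag{A.3}$$

*Step 2: localization.* Let $(x_j)$ be a maximal $r$-separated subset of $\Sigma$. Since $T,T'$ are bi-Lipschitz, a ball of radius $Cr$ contains boundedly many $x_j$. Normalizing the functions $(2r-|x-x_j|)_+$ gives a partition of unity on $\Sigma$. We obtain $f=\sum_jf_j$ on $\Sigma$, where $f_j$ is $C$-Lipschitz, is bounded by $Cr$, and vanishes outside $B(x_j,2r)$.

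Let $Q_0$ be the orthogonal projection onto the span of the ranges of $DT$ and $DT'$ at the points of a sufficiently fine fixed net of $\mathbb T^k$. Its rank is at most $C$. Integrating along geodesics gives
$$|(I-Q_0)(x-y)|\le\tfrac14|x-y|\qquad\text{if }x,y\in M\text{ or }x,y\in M'.\tag{A.4}$$

We claim that there are smooth functions $\psi_j$ on $\mathbb R^d$, and numbers $e_j\ge0$ with $\sum_je_j\le CR$, such that
$$\int f_j\,d(\mu-\nu)\le\int\psi_j\,d(\mu-\nu)+Cr^se_j,\qquad|\nabla\psi_j|\le C,\qquad|\nabla\Delta\psi_j|\le Cr^{-2},\tag{A.5}$$
and $\psi_j(x)=0$ unless $|Q_0(x-x_j)|\le Cr$.

*Step 3: proof of the claim.* By symmetry and translation, assume $x_j=0\in M$. Let $x'$ be a point of $M'$ nearest to $0$. The singular value decomposition gives orthonormal bases $(v_i)$ and $(v_i')$ of the tangent planes to $M$ at $0$ and to $M'$ at $x'$, with $\langle v_i,v_l'\rangle=0$ for $i\ne l$ and $\langle v_i,v_i'\rangle\ge0$. Let $E=\operatorname{span}(v_i+v_i')$. On both tangent planes, the projection $\Pi_E$ shrinks lengths by a factor of at most $\sqrt2$.

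By the inverse function theorem, neighborhoods of fixed size of $0$ in $M$ and of $x'$ in $M'$ are graphs over $E$. Parametrize them by $F,F'$, with $\Pi_EF(y)=\Pi_EF'(y)=y$. These maps are 2-Lipschitz and bounded in $C^s$. Let $\tilde p,\tilde q$ be the densities of $\mu,\nu$ in these charts. Put $D=\{y\in E:|y|\le3r\}$, and distinguish two cases.

- If $|x'|\le24r$, both charts contain $D$. Set $\kappa=78$.
- If $|x'|>24r$, redefine $F'=F$ and $\tilde q=0$. Set $\kappa=6$.

In both cases, $|F|,|F'|\le\kappa r$ on $D$, and the charts account for all the mass of $\mu$ and $\nu$ in $B(0,4\kappa r)$.

Let $e_j=\|\tilde p\|_{W^{\alpha,1}(D)}+\|\tilde q\|_{W^{\alpha,1}(D)}$. The changes of coordinates are bounded in $C^s$, so their Jacobians are bounded in $C^\alpha$. Each latent point is involved for boundedly many $j$. Hence $\sum_je_j\le CR$.

Define $V=\big(r(\tilde p-\tilde q),\ \tilde q\,(F-F')\big)$, with values in $\mathbb R\times\mathbb R^d$. Then
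$$\int f_j\,d(\mu-\nu)=\int_D\Big[f_j(F)(\tilde p-\tilde q)+\big(f_j(F)-f_j(F')\big)\tilde q\Big]\le C\int_D|V|.$$
Let $\bar F,\bar F'$ be the Taylor polynomials of $F,F'$ of degree $s-1$. Their errors on $D$ are at most $Cr^s$. By the Bramble–Hilbert lemma, $\tilde p,\tilde q$ are within $Cr^\alpha e_j$ in $L^1(D)$ of polynomials $\bar p,\bar q$ of degree less than $\alpha$. The polynomial $\bar V=\big(r(\bar p-\bar q),\bar q(\bar F-\bar F')\big)$ therefore satisfies $\int_D|V-\bar V|\le Cr^se_j$.

Put $(a,b)=\bar V/\sup_D|\bar V|$, or $(a,b)=0$ if $\bar V=0$. Let $\chi\ge0$ be a smooth cutoff at scale $r$, supported in $D$ and equal to 1 for $|y|\le2r$. Equivalence of norms, applied to the scalar polynomial $|\bar V|^2$, gives $\int_D|\bar V|\le C\int\chi\langle(a,b),\bar V\rangle$. Hence, for a constant $C_1$,
$$\int f_j\,d(\mu-\nu)\le C_1\int\chi\,\langle(a,b),V\rangle+Cr^se_j.$$

Let $Q$ project onto the span of the range of $Q_0$, the plane $E$, the point $x'$, and the coefficients of $b$. Its rank is at most $C$. By (A.4), $|Qx|\ge|x|/2$ on $\Sigma$; for $x\in M'$ we use $Qx'=x'$ and $|x-x'|\le2|x|$. Take a smooth radial cutoff $\zeta$ that equals 1 on the unit ball and vanishes outside the ball of radius 2. With $y=\Pi_Ex$, set
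$$\psi_j(x)=C_1\,\zeta\Big(\frac{Qx}{\kappa r}\Big)\,\chi(y)\,\big[r\,a(y)+\langle b(y),x-\bar F(y)\rangle\big].$$
The factor $\zeta$ equals 1 on the graphs over $D$, and vanishes on $\Sigma\setminus B(0,4\kappa r)$. Therefore
$$C_1^{-1}\int\psi_j\,d(\mu-\nu)=\int\chi\,\langle(a,b),V\rangle+\int\chi\,(\tilde p-\tilde q)\langle b,F-\bar F\rangle.$$
The last term is $O(r^se_j)$, which proves the first inequality of (A.5).

The function $x\mapsto\psi_j(rx)/r$ depends only on $Qx$. It is a product of fixed cutoffs and a polynomial with bounded degree and coefficients. Since $Q$ has bounded rank, the derivative bounds follow with constants independent of $d$. The support condition follows from $|Q_0x|\le|Qx|$.

*Step 4: absorption.* By (A.4), the supports of the $\psi_j$ have bounded overlap in $\mathbb R^d$. So $\psi=\sum_j\psi_j$ satisfies the derivative bounds of (A.5). The heat equation gives
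$$\mathrm{Lip}(\psi-P_h\psi)\le\tfrac12h^2\|\nabla\Delta\psi\|_\infty\le CA^{-2}.$$
Together with (A.3) and (A.5), this yields
$$W_1(\mu,\nu)\le CW^h(\mu,\nu)+CA^{-2}W_1(\mu,\nu)+CR(Ah)^s.$$
Choose $A$ so that $CA^{-2}\le1/2$. ∎

## B Learning Rates

In this appendix $h=n^{-1/(2\alpha+k)}$, which is the choice made in Theorem 2.

**Proposition B.1.** *Let $\rho=T^*_\#p\in\mathcal M$. There is a random probability density $\tilde p$ such that*
$$\mathbb E\,S_\varepsilon(T^*_\#\tilde p,\rho_n)\le Ch^{2s},\qquad\mathbb P(\tilde p\notin\mathcal H_{R_0})\le e^{-c/h^2}.$$

*Proof.* Put $\beta=h^{2\alpha}=1/(nh^k)$, $q=(p+\beta)/(1+\beta)$ and $\pi=T^*_\#q$. Note that $p\le2q$ and $\beta\le2q$. Pull back $g_h,u_\pi,K_\pi$ to $\mathbb T^k$ by $T^*$, and call them $g,u,K$. If $Z_1,\dots,Z_n$ are the latent samples, define
$$w(z)=\frac1n\sum_iK(z,Z_i),\qquad\tilde p=qw.$$
Throughout, $\varrho=|z-y|/h$, so that $e^{-C\varrho^2}\le g(z,y)\le e^{-c\varrho^2}$.

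*Step 1: the training loss.* Let $a$ be the measure with density $q/u$, so that $u(z)=\int g(z,y)\,da(y)$. For a cell $B$, write $u_B=\inf_Bu$ and $m_B=\int_Bq$. Since $g\ge c$ on $B\times B$, we have $u_B\ge c\,a(B)$. Hence
$$\int_B\frac q{u^2}\le\frac{a(B)}{u_B}\le C,\qquad a(B)^2\le Cu_B\,a(B)\le Cm_B.\tag{B.1}$$
As $\rho\le(1+\beta)\pi$,
$$\mathbb E\|\rho_n\|_{K_\pi}^2\le(1+\beta)^2+\frac2n\int\frac q{u^2}\le1+C\beta.$$
Lemma 3 gives $\mathbb E\,S_\varepsilon(T^*_\#\tilde p,\rho_n)\le C\varepsilon\beta\le Ch^{2s}$.

*Step 2: regularity of the kernel.* Set $\theta=1/((2\alpha+4)(2\alpha+k))$ and
$$U_B=\sum_{B'}e^{-\operatorname{dist}(B,B')/h}a(B'),\qquad\lambda_B=(1+U_B/u_B)^\theta.$$
We have $u_B\le CU_B$. By (B.1) and Young's convolution inequality, $\sum_BU_B^2\le C$.

For $z\in B$ and any fixed $A$, Hölder's inequality gives $\int e^{A\varrho}g\,da\le C_Au(z)^{1-\theta}U_B^\theta$. Thus
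$$\int e^{A\varrho}K(z,y)\,q(y)\,dy\le C_A\lambda_B.\tag{B.2}$$
For $z,z'\in B$ we have $g(z',y)\le e^{C\varrho}g(z,y)$. It follows that
$$u(z')\le C\lambda_Bu(z),\qquad K(z',y)\le C\lambda_Be^{C\varrho}K(z,y).\tag{B.3}$$
In particular, $m_B=\int_Bu\,da\le C\lambda_Bu_B^2$. Since $\theta s\le1$, this implies
$$\lambda_B^\alpha\,m_B/u_B\le C\lambda_B^su_B\le CU_B.\tag{B.4}$$
It also gives $c/n\le m_B\le C(u_B+U_B)u_B\le Cu_B$. Therefore
$$\lambda:=\max_B\lambda_B\le Cn^\theta,\qquad K\le C\lambda n\,g.\tag{B.5}$$

For $j\le\alpha$, direct differentiation gives $h^j|D_z^jg|\le C(1+\varrho)^jg$. By (B.2), $h^j|D^ju|\le C\lambda_Bu$ on $B$. The chain and product rules yield
$$h^j|D_z^jK(z,y)|\le C(\lambda_B+\varrho)^jK(z,y),\qquad z\in B.\tag{B.6}$$

*Step 3: the expected Sobolev norm.* Let $v=w-1-\beta$, so that $\mathbb Ev(z)=-\beta\int K(z,y)\,dy$. We claim that for $z\in B$ and $0\le j\le\alpha$,
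$$h^j\,\mathbb E|D^jv(z)|\le C\lambda_B^j\min\Big\{1,\frac1{u_B\sqrt n}\Big\}.\tag{B.7}$$
The first bound follows from $\mathbb Ew\le2$ when $j=0$, and from (B.2) and (B.6) when $j\ge1$.

For the second, (B.1) and (B.6) bound the variance of $h^jD^jv(z)$ by
$$\frac{C\lambda_B^{2j}}{nu_B^2}\int(1+\varrho)^{2j}g^2\frac q{u^2}\,dy\le\frac{C\lambda_B^{2j}}{nu_B^2}.$$
Its mean is bounded by $C\lambda_B^ju_B^{-1}\int(1+\varrho)^jg\,\beta u^{-1}dy$. On every cell $B'$, Cauchy–Schwarz and (B.1) give $\int_{B'}\beta/u\le C\sqrt{\beta h^k}=C/\sqrt n$. Summing over $B'$ proves (B.7).

On a cube $I$ of side $t$, Taylor's formula and equivalence of norms on polynomials give
$$t^i\sup_I|D^iq|\le C\Big(t^{-k}\int_Iq+t^\alpha\Big),\qquad0\le i\le\alpha.\tag{B.8}$$
Subdividing $B$ into cubes of side comparable to $h/\lambda_B$, we obtain
$$h^i\int_B|D^iq|\le C\big(\lambda_B^im_B+\lambda_B^{i-\alpha}h^{\alpha+k}\big).$$
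Combine this with Leibniz's rule, (B.7) and (B.4):
$$h^\alpha\,\mathbb E\int_B|D^\alpha(qv)|\le C\Big(\frac{\lambda_B^\alpha m_B}{u_B\sqrt n}+h^{\alpha+k}\Big)\le C\Big(\frac{U_B}{\sqrt n}+h^{\alpha+k}\Big).$$
Since $\sum_BU_B\le Ch^{-k/2}$, the sum over cells is at most $Ch^\alpha$. Thus $Y=\|D^\alpha\tilde p\|_{L^1}$ satisfies $\mathbb EY\le C$.

*Step 4: concentration.* Write $D^\alpha\tilde p=\sum_i\xi(Z_i)$, where $\xi(y)=n^{-1}D^\alpha\big(qK(\cdot,y)\big)$. By (B.3), (B.6), and (B.8) applied to the cells,
$$\|\xi(y)\|_{L^1}\le\frac{C\lambda^{\alpha+1}}n\int\big(h^{-\alpha}q(z)+1\big)e^{C\varrho}K(z,y)\,dz\le\frac{C\lambda^{\alpha+1}}n\big(\lambda h^{-\alpha}+H(y)\big),$$
where $H(y)=\int e^{C\varrho}K(z,y)\,dz$. By (B.5), $H\le C\lambda nh^k$, and by (B.2), $\int Hp\le C\lambda$. Our choices give $h^{-2\alpha}/n=h^k$ and $\lambda^{2\alpha+4}\le C/h$. Consequently,
$$\sup_y\|\xi(y)\|_{L^1}+n\,\mathbb E\|\xi(Z_1)\|_{L^1}^2\le C\lambda^{2\alpha+4}h^k\le Ch^2.$$

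As in [26], the $i$th increment of the Doob martingale of $Y$ is bounded by $\|\xi(Z_i)\|_{L^1}+\mathbb E\|\xi(Z_i)\|_{L^1}$. So both the increments and the total conditional variance are at most $Ch^2$. The martingale Bernstein inequality [8] gives $\mathbb P(Y>\mathbb EY+1)\le e^{-c/h^2}$. Finally, Poincaré's inequality on the torus gives $\|\tilde p\|_{W^{\alpha,1}}\le C(1+Y)$. ∎

*Proof of Theorem 2.* Enlarge $R_0$ so that $\mathcal H_{R_0}$ contains all latent densities allowed in $\mathcal M$. Proposition A.4, the triangle inequality for $W^h$, and Lemma A.2 give (3). Lemma A.3 gives $\mathbb E\,W^h(\rho_n,\rho)\le Ch^s$.

If $\tilde p\in\mathcal H_{R_0}$, then $S_\varepsilon(\hat\mu,\rho_n)\le2S_\varepsilon(T^*_\#\tilde p,\rho_n)$. Otherwise we use $W_1(\hat\mu,\rho)\le2\tau$. Proposition B.1 and Jensen's inequality now give
$$\mathbb E\,W_1(\hat\mu,\rho)\le CRh^s+2\tau e^{-c/h^2}\le CRh^s.$$

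The lower bound is the standard hypercube argument, as in [15, 18]. Fix $T\in\mathcal E^s_{\tau,L}$. On each cell $B$, place a rescaled copy $\psi_B$ of a fixed nonzero smooth bump with integral zero. For signs $\omega=(\omega_B)$, let $p_\omega=1+c_0h^\alpha\sum_B\omega_B\psi_B$. If $c_0$ is small, then $T_\#p_\omega\in\mathcal M$.

Testing against a Lipschitz extension of $h\sum_B(\omega_B-\omega_B')\psi_B\circ T^{-1}$ shows that
$$W_1(T_\#p_\omega,T_\#p_{\omega'})\ge ch^{s+k}\,\#\{B:\omega_B\ne\omega_B'\}.$$
Changing one sign changes the law of the sample by at most $Cc_0^2nh^{2\alpha+k}\le1$ in Kullback–Leibler divergence. There are at least $h^{-k}$ cells, so Assouad's lemma gives the bound $ch^s$. ∎

## C Fixed Latent Distributions

We prove Theorem 1. Constants now depend only on the objects fixed in Sec. 3, and never on $n,\varepsilon,\tau,L$. We take $n$ large and put
$$\ell=\log n,\qquad\Lambda=n^{1/k}/\ell,\qquad\sigma=2\ell^3n^{-1/k},\qquad\Gamma=n^{1/k}\ell^{12k+10}.$$

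### C.1 Small generator classes

Suppose $\min(L,\tau^{1/m})\le\Gamma$, and take $\rho=\rho^1$. The Landau–Kolmogorov inequality states that
$$\|DT\|_\infty\le C\big(\|T\|_\infty^{1-1/m}\|D^mT\|_\infty^{1/m}+\|T\|_\infty\big).$$
Since $\mathcal X$ is bounded, every generator in the class is therefore $C\Gamma$-Lipschitz.

Let $\Sigma_0,\Sigma_1$ be the images under $\iota$ of the two balls, and let $3b$ be their distance. Put $F(x)=\min\{1,(\operatorname{dist}(x,\Sigma_0)/b-1)_+\}$. If $\mu=T_\#\eta_0$ and $W=W_1(\mu,\rho^1)$, then
$$\mu(0<F<1)\le W/b,\qquad\min\{\mu(F=0),\mu(F=1)\}\ge\tfrac12-W/b.$$
Each of our latent distributions satisfies an $L^1$ Poincaré inequality. Hence
$$\tfrac12-W/b\le\min_t\int|F\circ T-t|\,d\eta_0\le C\int|\nabla(F\circ T)|\,d\eta_0\le C\Gamma W.$$
So $W\ge c/\Gamma$ for every generator, which proves the theorem in this case.

### C.2 Large generator classes

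From now on, $L>\Gamma$, $\tau>\Gamma^m$ and $\rho=\rho^0$. Write $\rho_n=\iota_\#\nu$, and let $\mathrm{Leb}$ be the uniform distribution on $\mathbb T^k$.

There is a map $\Xi$, with bounded derivatives of every positive order, that pushes $\eta_0$ to $\mathrm{Leb}$. It keeps $k$ coordinates, applies the Gaussian distribution function if needed, and reduces modulo 1. Call a diffeomorphism $\Psi$ of $\mathbb T^k$ *admissible* if
$$\|D^j\Psi\|_\infty\le C(\Gamma/\ell)^j\quad(1\le j\le m),\qquad\mathrm{Lip}(\Psi^{-1})\le C\Gamma/\ell.$$
For such $\Psi$, the generator $\iota\circ\Psi\circ\Xi$ belongs to the class. When the latent space is $\mathbb T^k$, it also has an $L$-Lipschitz inverse.

Fix a smooth radial function $0\le\chi\le1$ that equals 1 on the unit ball and vanishes outside the ball of radius 2. Let $V_\Lambda$ have Fourier coefficients $\chi(\xi/\Lambda)$, $\xi\in\mathbb Z^k$. By Poisson summation,
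$$|D^jV_\Lambda(z)|\le C_j\Lambda^{k+j}(1+\Lambda|z|)^{-k-2}.\tag{C.1}$$
Let $\Delta^{-1}$ act on nonzero frequencies, and define $\phi(x)=\int g_\sigma(x,y)\,d(\rho_n-\rho)(y)$.

**Lemma C.1.** *With probability tending to one, all of the following hold.*

1. *Every dyadic cube of side at least $1/\Lambda$ has $\nu$-mass within a factor 2 of its volume.*
2. *$\|V_\Lambda*\nu-1\|_\infty\le1/4$ and $\|\nabla\Delta^{-1}V_{\Lambda/4}*\nu\|_\infty\le1/\Lambda$.*
3. *$W_2(\mathrm{Leb},\nu)\le\ell n^{-1/k}$.*
4. *$\int\phi\,d(\rho_n-\rho)\ge1/(2n)$.*

*Proof.* Item 1 follows from Chernoff's bound and a union bound, since $n\Lambda^{-k}=\ell^k$.

The two kernels in item 2 have suprema at most $C\Lambda^k$ and $C\Lambda^{k-1}$. Their squared $L^2$ norms are at most $C\Lambda^k$ and $C\Lambda^{k-2}$. By Bernstein's concentration inequality, half of either threshold is exceeded at a given point with probability at most $Ce^{-c\ell^k}$. As these are trigonometric polynomials, a union bound over a grid of mesh $c/\Lambda$ suffices.

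Item 3 follows from the bound $W_\infty(\mathrm{Leb},\nu)\le C(\ell/n)^{1/k}$, which holds with probability tending to one for $k\ge3$ [9].

For item 4, note that $\int g_\sigma(x,y)\,d\rho(y)$ equals a constant $\bar g=O(\sigma^k)$ for $x\in\iota(\mathbb T^k)$. The quantity in question is thus $n^{-2}\sum_{i,j}(g_\sigma(X_i,X_j)-\bar g)$, where the $X_i$ are the samples. It has mean $(1-\bar g)/n$ and variance at most $2\bar g/n^2$. Apply Chebyshev's inequality. ∎

We work on this event, which does not depend on $\varepsilon,\tau,L$. We will show that every solution of (2) satisfies
$$\Big|\int\phi\,d(\rho_n-\hat\mu)\Big|\le\frac1{4n}.\tag{C.2}$$
This suffices. Indeed, item 1 gives $\mathrm{Lip}\,\phi\le C\sigma^{k-1}$, so item 4 and (C.2) imply
$$W_1(\hat\mu,\rho)\ge\frac c{n\sigma^{k-1}}\ge c\,n^{-1/k}\ell^{-3(k-1)}.$$

### C.3 Small regularization

Suppose $h\le\sigma/2$. Put $r=\ell n^{-1/k}$ and $\delta=\ell/\Gamma$. By [2], the optimal map from $\mathrm{Leb}$ to $\nu$ lifts to the gradient $\Theta$ of a convex function on $\mathbb R^k$, with $\Theta-\mathrm{id}$ periodic and bounded by $\sqrt k$. Item 3 gives $\|\Theta-\mathrm{id}\|_{L^2}\le r$.

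With $\zeta_\delta$ a symmetric mollifier of radius $\delta$, let
$$\Psi=(1-\delta)\,\Theta*\zeta_\delta+\delta\,\mathrm{id}.$$
Then $D\Psi\succeq\delta I$ and $\|D^j\Psi\|_\infty\le C_j\delta^{-j}$, so $\Psi$ is admissible.

Divide the torus into cubes $I$ of side comparable to $r$, with centers $z_I$. The gradient of a convex function on a cube is bounded by a constant times its average norm on a larger concentric cube. This follows from [6, Sec. 6.3] and Poincaré's inequality. Thus
$$o_I:=\sup_{3I}|\Theta-z_I|\le C\Big(r+r^{-k}\int_{5I}|\Theta-\mathrm{id}|\Big),\qquad\text{so}\qquad\sum_Ir^ko_I^2\le Cr^2.$$
The matrix-valued measure $D\Theta$ is positive semidefinite. Its total variation on $2I$ is therefore at most $C\operatorname{div}\Theta(2I)\le Cr^{k-1}o_I$. On $I$, the difference $\Theta*\zeta_\delta-\Theta$ is thus bounded by $2o_I$, and has $L^1$ norm at most $C\delta r^{k-1}o_I$. Summing over $I$ gives $\|\Psi-\Theta\|_{L^2}^2\le C\delta r$.

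The model $\mu=(\iota\circ\Psi)_\#\mathrm{Leb}$ therefore satisfies $W_2(\mu,\rho_n)\le Cn^{-1/k}\ell^{-6k-4}$. The diagonal coupling gives $\mathrm{OT}_\varepsilon(\rho_n,\rho_n)\le\varepsilon\ell\le2n^{-2/k}\ell^7$. By Lemma A.1(b), $S_\varepsilon(\mu,\rho_n)\le Cn^{-2/k}\ell^{-6k}$. Then (2) and Lemma A.2 give
$$W^h(\hat\mu,\rho_n)\le Cn^{-1/k}\ell^{-3k}.$$

Let $\sigma'^2=\sigma^2-h^2\ge3\sigma^2/4$. Then $\phi=P_h\varphi$, where $\varphi=(\sigma/\sigma')^{2k}\int g_{\sigma'}(\cdot,y)\,d(\rho_n-\rho)(y)$. Item 1 gives $\mathrm{Lip}\,\varphi\le C\sigma^{k-1}$. The left side of (C.2) is thus at most $C\ell^{-3}/n$, as required.

### C.4 Large regularization

Suppose $h>\sigma/2=\ell^2/\Lambda$. Put $h_1=\min(h,1)$ and
$$\omega=\Lambda\log(1+\Lambda h^2).$$
We have $\omega\ge c\ell^4$ and $\omega\ge\Lambda\log(1+h^2)$. So every fixed power of $n(1+h)$ is $e^{o(\omega)}$, uniformly in $h$. We absorb such factors without comment.

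*Step 1: the kernel.* On the torus, $g_h$ is the convolution kernel
$$g(z)=\exp\Big(h^{-2}\sum_i(\cos2\pi z_i-1)\Big).$$
Let $\kappa=g/\int g$. Then $\kappa\ge ch_1^{-k}$ for $|z|\le\sqrt k\,h_1$, and $|D^j\kappa|\le C_jh_1^{-k-j}e^{-c|z|^2/h_1^2}$.

Shifting the contour of integration in one coordinate gives $|\hat g(\xi)|\le\exp\big(h^{-2}(\cosh t-1)-t|\xi|_\infty\big)$ for all $t\ge0$. Take $t=\log(1+x)$, with $x=h^2|\xi|_\infty$. Then $\cosh t-1=x^2/(2+2x)\le xt/2$. Therefore
$$|\hat g(\xi)|\le\exp\big(-\tfrac12|\xi|_\infty\log(1+h^2|\xi|_\infty)\big),\qquad\sum_{|\xi|\ge\Lambda/2}|\hat\kappa(\xi)|\le e^{-c\omega}.\tag{C.3}$$

Put $u=(u_{\rho_n}\circ\iota)/\sqrt{\int g}$ and $b=\nu/u$. Then $u=\kappa*b$, and the self-transport kernel of $\rho_n$ is $K(z,y)=\kappa(z-y)/(u(z)u(y))$.

On a dyadic cube $B$ of side in $(h_1/2,h_1]$, we have $u\ge ch_1^{-k}b(B)$. By item 1, $b(B)^2\le Ch_1^k\nu(B)\le Ch_1^{2k}$. This bounds $u$ and its derivatives from above. It then follows that $u\ge c\,\kappa*\nu\ge c$. In summary,
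$$c\le u\le C,\qquad\|D^ju\|_\infty\le C_jh_1^{-j}.\tag{C.4}$$

*Step 2: a density with very small loss.* Define $q=u\cdot(V_\Lambda*b)$. By (C.1), (C.4) and item 1,
$$|q(z)-V_\Lambda*\nu(z)|\le\int|V_\Lambda(z-y)|\,\Big|\frac{u(z)}{u(y)}-1\Big|\,d\nu(y)\le\frac C{h_1\Lambda}\le\frac C{\ell^2}.$$
So $q\ge1/2$ by item 2. The same estimates give $\|D^jq\|_\infty\le C_j\Lambda^j$.

We have $q-\nu=u\cdot(V_\Lambda*b-b)$. The Fourier coefficients of the second factor are bounded, and vanish for $|\xi|\le\Lambda$. Also $|\hat u|\le C|\hat\kappa|$. By (C.3),
$$|\hat q(\xi)-\hat\nu(\xi)|\le e^{-c\omega}\qquad\text{for }|\xi|\le\Lambda/2.\tag{C.5}$$
In particular, $\int q=1+O(e^{-c\omega})$. The probability density $\bar q=q/\int q$ satisfies, uniformly on the torus,
$$K\bar q=\frac{\kappa*V_\Lambda*b}{u\int q}=1+O(e^{-c\omega}).$$
Lemma A.1(a) gives $S_\varepsilon(\iota_\#\bar q,\rho_n)\le e^{-c\omega}$.

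*Step 3: this density belongs to the model.* We use Moser's construction [17]. Let $F=-\nabla\Delta^{-1}\bar q$. We claim that $\|D^jF\|_\infty\le C_j\Lambda^{j-1}$ for all $j\ge0$.

By item 2 and (C.5), the trigonometric polynomial $V_{\Lambda/4}*F$ is bounded by $2/\Lambda$. Bernstein's inequality for trigonometric polynomials bounds its derivatives. The remainder is the convolution of $\bar q$ with
$$-\sum_{i\ge0}\nabla\Delta^{-1}\big(V_{2^{i+1}\Lambda/4}-V_{2^i\Lambda/4}\big).$$
By scaling and Poisson summation, the $i$th term has $L^1$ norm at most $C2^{-i}/\Lambda$. This proves the claim.

Let $q_t=1-t+t\bar q$ and $v_t=F/q_t$. Then $\partial_tq_t+\operatorname{div}(q_tv_t)=0$, so the time-one flow $\Psi$ of $v_t$ pushes $\mathrm{Leb}$ to $\bar q$. The rescaled field $\Lambda v_t(\cdot/\Lambda)$ has bounded derivatives of every order. Hence the $j$th derivatives of $\Psi$ and $\Psi^{-1}$ are at most $C_j\Lambda^{j-1}$, and $\Psi$ is admissible. By (2) and Lemma A.2,
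$$W^h(\hat\mu,\rho_n)\le e^{-c\omega}.\tag{C.6}$$

*Step 4: the estimator reproduces the sampling noise.* For a unit vector $v\in\mathbb R^{2k}$, let $f(t)=\int e^{it\langle v,x\rangle}d(\rho_n-\hat\mu)(x)$. Put $t_0=\ell/\sigma=\Lambda/(2\ell)$. We claim that
$$|f(t)|\le n^{-2}\qquad\text{for }|t|\le t_0.\tag{C.7}$$
The operator $P_h$ multiplies the plane wave by $e^{-h^2t^2/2}$. So (C.6) gives $|f(t)|\le|t|\,e^{h^2t^2/2-c\omega}$.

If $t_0h^2\le1$, then $h^2t_0^2\le2t_0\log(1+t_0h^2)\le\omega/\ell$, and (C.7) follows.

If $t_0h^2>1$, then $|f|\le t_0e^{t_0/2-c\omega}$ on $[-h^{-2},h^{-2}]$. Let $D=\sup_{x\in\mathcal X}|x|$ and $N=\lceil2e^2Dt_0\rceil$. The Taylor polynomial of $f$ of degree $N-1$ has error at most $2(D|t|)^N/N!$. By the extremal property of Chebyshev polynomials, its supremum on $[-t_0,t_0]$ is at most $(2t_0h^2)^N$ times its supremum on $[-h^{-2},h^{-2}]$. For $|t|\le t_0$ we conclude that
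$$|f(t)|\le(2t_0h^2)^N\,t_0\,e^{t_0/2-c\omega}+\frac{4(2Dt_0)^N}{N!}\le e^{C\omega/\ell-c\omega}+4e^{-N}.$$
This proves (C.7).

Finally, $g_\sigma(x,y)=\mathbb E\,e^{i\langle G,x-y\rangle/\sigma}$. Applying (C.7) in the direction of $G$ gives
$$\Big|\int\phi\,d(\rho_n-\hat\mu)\Big|\le2n^{-2}+4\,\mathbb P(|G|>\ell)=o(1/n).$$
This establishes (C.2) and completes the proof of Theorem 1. ∎
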